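# A one-step proof that clustering binary fingerprint vectors with two missing values is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Oligonucleotide fingerprinting describes a DNA clone by a binary vector in which some entries may be missing. The problem BCMV($p$) asks for a partition of such vectors, each with at most $p$ missing entries, into as few groups of mutually compatible vectors as possible. Figueroa, Borneman and Jiang proved it NP-hard for every $p\ge 3$, and later work extended this to $p=2$. This paper gives a short, self-contained proof for every $p\ge 2$. It is a single reduction from VERTEX COVER on arbitrary graphs, with three vectors per edge. It uses no degree bound, no planarity and no intermediate problem. Applied to cubic graphs, the same reduction also recovers the known hardness of approximation.

**Keywords:** oligonucleotide fingerprinting, cluster analysis, missing values, NP-hardness, vertex cover

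## 1 Introduction

In oligonucleotide fingerprinting, a library of DNA clones is tested against a series of short probes. Each test is recorded as 1 if the probe hybridizes, as 0 if it does not, and as $N$ if the signal is inconclusive. The results for one clone form its *fingerprint*. Two clones may be of the same type as long as no probe gives a 1 for one and a 0 for the other. Figueroa, Borneman and Jiang [5] proposed classifying the clones into the fewest types consistent with the data. They called this problem BINARY CLUSTERING WITH MISSING VALUES, and wrote BCMV($p$) for the case of at most $p$ missing values per fingerprint.

Their main complexity theorem [5, Theorem 2.2] states that BCMV($p$) is NP-hard for every $p\ge3$. The proof starts from VERTEX COVER on graphs of maximum degree 3 and makes three reductions. It subdivides the edges, passes to clique partition in a line graph, and finally encodes that graph by fingerprints. The encoding gives each fingerprint its own position, marked by a 1, and spends one $N$ on each compatible fingerprint. This is why degrees must be controlled throughout, and why the argument stops at $p=3$.

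The proof in this paper lets many fingerprints have their 1 in the *same* position. A compatible group of any size then costs no missing values. With this change the degree restriction disappears, and the fingerprints can be written down directly from an arbitrary graph. Correctness follows from two observations about compatibility and a count of the clusters. The only outside fact used is the NP-hardness of VERTEX COVER [8]. The argument works for every $p\ge2$, so it contains the theorem of [5]. The results themselves are known, and the contribution is the proof.

The remainder of this section reviews earlier proofs. Section 2 defines the problem, proves the theorem and derives the approximation bound. Section 3 closes with some remarks.

### 1.1 Previous Related Work on the Hardness of Fingerprint Clustering

The case $p=1$ is solvable in polynomial time [5, Theorem 2.3]. The case $p=2$ was left open in [5] and shown NP-hard by Figueroa, Goldstein, Jiang, Kurowski, Lingas and Persson [6]. As I recall it, their reduction starts from VERTEX COVER on a restricted class of planar cubic graphs. I have not been able to check this description against their full text.

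Bonizzoni, Della Vedova, Dondi and Mauri [2, 3] proved that BCMV(2) is APX-hard. The proof in [2, Section 4] composes two reductions. The first replaces each vertex of a cubic graph by a five-vertex gadget and each edge by a six-vertex gadget. The second places the resulting graph in a hypercube, using seven positions per original vertex and a table of nine cases for the edge gadgets. Each reduction needs an argument that brings solutions into a normal form. The proof below has no vertex gadget and no normalization step.

Ganian, Kanj, Ordyniak and Szeider [7] study the same problem as matrix completion with few distinct rows. They show that it stays NP-hard for binary matrices with a bounded number of missing entries in every row and column. One can also shorten the proof in [5] by quoting the hardness of clique partition on cubic graphs [4]. That moves the work into the quoted theorem and still gives only $p\ge3$.

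Several ingredients of the present proof come from earlier work. Replacing each edge by a path of three edges raises the vertex cover number by the number of edges. This observation goes back to Poljak [9] and is the first step in [5]. It is not invoked below, but it underlies the count. Vectors with a single 1 and a few $N$'s are used in [5], and fingerprints that stand for the edges of a graph placed in a hypercube are used in [2]. What I have not seen elsewhere is the particular encoding below, which handles every graph with two $N$'s per vector.

## 2 The Clustering Problem and Its Hardness

A *fingerprint vector* is a vector over $\{0,1,N\}$. Two such vectors of equal length *conflict* at a position if one has a 0 there and the other has a 1. They are *compatible* if they conflict nowhere. A *cluster* is a nonempty set of pairwise compatible vectors.

**BCMV($p$)**

*Instance:* a set $F$ of fingerprint vectors of equal length, each with at most $p$ entries $N$.

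*Feasible solution:* a partition of $F$ into clusters.

*Measure:* the number of clusters, to be minimized.

A *vertex cover* of a graph is a set of vertices that contains an endpoint of every edge. Given a simple graph $G$ and an integer $k$, it is NP-complete to decide whether $G$ has a vertex cover of size at most $k$ [8].

**Theorem 2.1** *BCMV($p$) is NP-hard for every $p\ge2$.*

**Proof:** Let $G=(V,E)$ be a simple graph with $m$ edges. Use one position for each vertex and one for each edge. For every edge $e=uv$, put the following three vectors into $F$.

| | position $u$ | position $e$ | position $v$ | all other positions |
|---|:-:|:-:|:-:|:-:|
| $a_{u,e}$ | $1$ | $N$ | $0$ | $0$ |
| $b_e$ | $N$ | $1$ | $N$ | $0$ |
| $a_{v,e}$ | $0$ | $N$ | $1$ | $0$ |

The set $F$ is built in polynomial time and is an instance of BCMV($p$) for every $p\ge2$. Two facts can be read from the table.

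**(A)** *Two vectors $a_{u,e}$ and $a_{w,e'}$ are compatible if and only if $u=w$.* If $u=w$, both have their only 1 at position $u$. Otherwise they conflict at $u$.

**(B)** *For $e=uv$, the vector $b_e$ is compatible with $a_{u,e}$ and with $a_{v,e}$, and with no other vector of $F\setminus\{b_e\}$.* The first part is visible in the table, and every other vector has a 0 at position $e$.

We show that $G$ has a vertex cover of size at most $k$ if and only if $F$ has a partition into at most $m+k$ clusters.

Let $C$ be a vertex cover of size at most $k$. For each $v\in C$, put all the vectors $a_{v,e}$ into one group. Each edge $e$ has at most one endpoint $v$ outside $C$. Group $b_e$ with $a_{v,e}$ if there is such an endpoint, and leave $b_e$ alone otherwise. By (A) and (B), the nonempty groups are clusters. They partition $F$, and there are at most $m+k$ of them.

Conversely, take a partition of $F$ into at most $m+k$ clusters. By (B), the vectors $b_e$ lie in $m$ different clusters. By (A), each of the remaining clusters consists of vectors $a_{v,e}$ for a single vertex $v$. Let $C$ be the set of these vertices, so that $|C|\le k$. Consider an edge $e=uv$. By (A), one of $a_{u,e}$ and $a_{v,e}$ lies outside the cluster of $b_e$. By (B), it is not in the cluster of any other $b_{e'}$. It therefore lies in one of the remaining clusters, which puts $u$ or $v$ in $C$. Hence $C$ is a vertex cover. $\square$

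The proof shows that the optimum for $F$ is exactly $m+\tau(G)$, where $\tau(G)$ is the minimum size of a vertex cover. It also turns any partition into $m+k$ clusters into a cover of size at most $k$, in polynomial time. This gives the hardness of approximation found in [2, 3], together with a bound on missing values per position as in [7].

For this consequence only, we use a theorem of Alimonti and Kann [1]: there is a constant $\delta>0$ such that, unless P = NP, minimum vertex cover on cubic graphs has no polynomial-time approximation with ratio $1+\delta$.

**Corollary 2.2** *There is a constant $\epsilon>0$ such that, unless P = NP, BCMV($p$) has no polynomial-time approximation with ratio $1+\epsilon$ for any $p\ge2$. This holds even if, at each position, at most three vectors have an $N$.*

**Proof:** Let $G$ be cubic, write $\tau=\tau(G)$, and construct $F$ as above. Three vectors have an $N$ at each vertex position, and two have an $N$ at each edge position. Since a vertex covers three edges, $m\le3\tau$. A partition into at most $(1+\epsilon)(m+\tau)$ clusters therefore yields a vertex cover of size at most
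$$(1+\epsilon)(m+\tau)-m=\tau+\epsilon(m+\tau)\le(1+4\epsilon)\tau .$$
Take $\epsilon=\delta/4$. $\square$

## 3 Concluding Remarks

Two missing values suffice because each has a single job. The $N$'s of $b_e$ allow it to join a vector from either end of $e$, but not from both. The vectors at a vertex are compatible through their common 1, whatever the degree of the vertex. Since BCMV(1) is solvable in polynomial time [5], the range $p\ge2$ in Theorem 2.1 cannot be extended unless P = NP.

The additive term $m$ limits what this reduction says about approximation. In particular, it does not determine the best ratio achievable for BCMV(2), which lies between the $1+\epsilon$ of Corollary 2.2 and the ratio 4 given by [5, Theorem 2.4], assuming P ≠ NP.
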